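# High-Dimensional Gaussian Process Bandit Optimization with Two Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batched Gaussian process (GP) bandit optimization when the dimension $d$ is large. The objective is defined on the unit ball, has bounded norm in the reproducing kernel Hilbert space (RKHS) of the squared exponential kernel, and is evaluated without noise. We give a randomized algorithm that finds an $\epsilon$-optimal point using two batches and $(d+\epsilon^{-4})\epsilon^{-o(1)}$ evaluations. In high dimension, global optimization over this class thus costs little more than measuring one gradient. For $d\ge\epsilon^{-2}$, we show that one batch needs $\Omega(d\epsilon^{-2})$ evaluations, and that $B$ batches need $\Omega(d+\epsilon^{-4}B^{-14})$. Fully sequential algorithms need $d+\epsilon^{-3}$ up to logarithmic factors. With $O(\log\log T)$ batches, we obtain cumulative regret $(d+T^{3/4})T^{o(1)}$. For horizons $T=d^a$ with $1\le a<2$, this is near-optimal among algorithms with $T^{o(1)}$ batches.

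## 1 INTRODUCTION

Many black-box optimization problems involve a deterministic simulator with a large number of inputs. Runs can be launched in parallel, but each round of runs is slow. One therefore wants to keep both the number of evaluations and the number of batches small.

In fixed dimension, GP bandit theory describes this trade-off well. One batch essentially suffices to find a near-optimal point, and $O(\log\log T)$ batches suffice for cumulative regret. These guarantees become vacuous when the budget is polynomial in the dimension.

In this paper, we treat that regime for exact evaluations, assuming only the usual RKHS norm bound. The role of adaptivity changes. With one batch, the costs of dimension and accuracy multiply. With two batches they add, and a further polynomial improvement would require polynomially many batches.

### 1.1 Related Work

Li and Scarlett (2022) attain regret $\sqrt{T\gamma_T}$ up to logarithmic factors with $O(\log\log T)$ batches, where $\gamma_T$ is the maximum information gain. For the squared exponential (SE) kernel, their bound scales as $\sqrt{T(\log T)^d}$. Ma et al. (2026) sharpen the batch count and extend the lower bounds to adaptive batch lengths. Non-adaptive designs give near-optimal simple regret (Bull, 2011; Vakili et al., 2021). These works hold $d$ fixed, while work on large $d$ usually adds structure such as a low-dimensional active subspace (Wang et al., 2016).

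Kunsch (2018) shows that $O(\epsilon^{-2}d\log d)$ random linear functionals give uniform approximation in certain periodic Hilbert spaces. Those functionals are not function values. Krieg (2026) separates randomized from deterministic optimization over convex symmetric classes. Our Lemma 4 is a standard estimate in the same spirit as Kunsch's, using the product features of Kar and Karnick (2012).

Solving a small random sub-instance and extending its solution is a classical approach to dense constraint satisfaction (Arora et al., 1999; Mathieu and Schudy, 2008). There, the extension inspects $\mathrm{poly}(1/\epsilon)$ entries per variable. Avoiding this overhead is our main difficulty. For quadratic forms, $\Theta(\epsilon^{-4})$ non-adaptive measurements are necessary and sufficient to estimate the eigenvalues to within $\epsilon$ times the Frobenius norm (Swartworth and Woodruff, 2023).

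Our batch lower bound uses the near-critical spiked matrices of Simchowitz et al. (2018), and tracks information batch by batch as in Kacham and Woodruff (2023). Our sequential lower bound uses the low-degree calculation for spiked tensors (Kunisky et al., 2019). Adaptive tensor-vector queries to a spiked tensor are studied in arXiv:2612.43030, at larger signal strengths.

### 1.2 Contributions

For $d\ge\epsilon^{-2}$, we bound the number of evaluations as follows, omitting factors $\epsilon^{\pm o(1)}$ that do not depend on $d$.

| Batches | Upper bound | Lower bound |
|---|---|---|
| $B=1$ | $d\epsilon^{-2}$ | $d\epsilon^{-2}$ |
| $2\le B\le\epsilon^{-o(1)}$ | $d+\epsilon^{-4}$ | $d+\epsilon^{-4}$ |
| unrestricted | $d+\epsilon^{-4}$ | $d+\epsilon^{-3}$ |

The middle row is our main result. The one-batch upper bound follows from standard tools and serves as a baseline. For $d\ge\epsilon^{-4}$, two batches are near-optimal among all algorithms. For smaller $d$, we do not close the gap in the last row.

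We also obtain a cumulative regret bound in which the dimension enters only as an additive term.

## 2 PROBLEM SETUP

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor. For a $j$-tensor $A$, the associated multilinear form is $A[v_1,\dots,v_j]$, and a dot marks a free argument.

The domain is the unit ball $\mathcal X=\mathbb B^d$. The kernel is $k(x,x')=\exp(-|x-x'|^2/2l^2)$ with $l$ fixed. After rescaling, this is a ball of radius $\sqrt d$ with a length-scale proportional to $\sqrt d$, the scaling advocated by Hvarfner et al. (2024). The unknown $f$ lies in the RKHS unit ball $\mathcal F$, so $|f|\le1$ and $f$ is $(1/l)$-Lipschitz.

**Lemma 1** (Steinwart et al., 2006). *The RKHS consists of the functions $f(x)=e^{-|x|^2/2l^2}F(x)$, where $F(x)=\sum_{j\ge0}F_j[x,\dots,x]$ for symmetric tensors $F_j$, and $\|f\|_k^2=\sum_j j!\,l^{2j}|F_j|^2<\infty$.*

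An algorithm chooses the length and points of each batch from earlier observations and its own randomness. It then observes the exact values of $f$ at those points.

Let $n_B(d,\epsilon)$ be the least total number of evaluations with which some algorithm using at most $B$ batches returns an $\epsilon$-optimal point with probability at least $3/4$, for every $f\in\mathcal F$. The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

Constants $c,C>0$ depend at most on $l$ and may change between lines. We take $\epsilon\le1/16$ and write $\Lambda(x)=\exp(C\log x/\log\log x)=x^{o(1)}$.

**Remark 1.** A fixed noise level would rule out our rates. If $T\le d^a$ and $d$ is large, there are $T$ unit vectors with pairwise inner products at most $d^{-1/3}$ in magnitude. A single term of degree $j>3a$ in the kernel's expansion shows that their kernel matrix dominates a constant multiple of the identity. Hence $\gamma_T=\Omega(T)$, and the lower bound of Ma and Scarlett (2026) gives regret $\Omega(T/\sqrt{\log T})$ under Gaussian noise.

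## 3 CONSTANT NUMBER OF BATCHES

### 3.1 Upper Bound

Taylor expansion reduces the problem to maximizing, over $\mathbb B^D$ with $D=d+1$, a polynomial
$$P(x)=\sum_{j=1}^qA_j[x,\dots,x],\qquad A_j\text{ symmetric},\qquad \sum_j j^2|A_j|\le1. \tag{1}$$
Both $P$ and $\nabla P$ are 1-Lipschitz on the ball. A *probe* is a value $A_j[v_1,\dots,v_j]$ at arbitrary vectors. Finite differences of $f$ supply probes.

Our algorithm writes a near-maximizer as a combination of $O(\log(1/\epsilon))$ gradients. The first batch determines which gradients to use, and the second measures them. The combination comes from a proximal iteration (Rockafellar, 1976) whose penalty doubles at each step.

Let $\mathcal L\supseteq\mathbb R^D$ be a Euclidean space with unit ball $\mathbb B(\mathcal L)$, and let $\pi$ be the orthogonal projection onto $\mathbb R^D$. Extend $P$ and the $A_j$ to $\mathcal L$ by composing with $\pi$. Let $\Pi$ be the nearest-point projection onto $\mathbb B^D$, and define
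$$M(p)=\max_{z\in\mathbb B(\mathcal L)}\{P(z)+\langle p,z\rangle\}-|p|.$$
Then $M(0)=\max_{\mathbb B^D}P$, and $M$ is 2-Lipschitz.

**Lemma 2.** *(a) For each $p$ there is $z\in\mathbb B(\mathcal L)$ with $M(2p+2\nabla P(z))\ge M(p)$.*

*(b) If $|p|\ge2$ and $x=\pi p/|p|$, then $P(\Pi(x+\nabla P(x)))\ge M(p)$.*

*Proof.* (a) Let $z$ attain the maximum in $M(p)$, and put $p'=2p+2\nabla P(z)$. First-order optimality gives $\langle p',z\rangle=|p'|$. Hence $M(p')\ge P(z)\ge M(p)$.

(b) On $\mathbb B^D$, the point $\Pi(x+\nabla P(x))$ maximizes $y\mapsto P(x)+\langle\nabla P(x),y-x\rangle-\frac12|y-x|^2$. This function lies between $P(y)-|y-x|^2$ and $P(y)$. Now take $y=\pi z$ with $z$ as in (a), and use
$$|\pi z-x|^2\le2-2\langle p,z\rangle/|p|\le|p|-\langle p,z\rangle.\qquad\square$$

Since $M$ is Lipschitz, a gradient error of size $\delta$ costs only $O(\delta)$, even though later steps double that error many times.

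To simulate the iteration without measuring any $D$-dimensional vector, we represent vectors by random variables. Fix $\delta>0$, and put $m=\lceil\delta^{-2}\rceil$ and $L=\lceil\log_2(4/\delta)\rceil$. Let $\omega$ consist of independent standard Gaussians
$$g\in\mathbb R^D,\qquad g_0\in\mathbb R,\qquad h_{ri}\in\mathbb R^m\quad(r\le m,\ 2\le i\le q).$$
Take $\mathcal L$ to be the polynomials in $\omega$ of degree at most $2q$, with the $L^2$ inner product. We identify $x\in\mathbb R^D$ with $\langle g,x\rangle$.

A *sketch* consists of $m$ independent copies of $\omega$. It defines a linear map $S:\mathcal L\to\mathbb R^m$ and a $D\times m$ matrix $G$:
$$Sp=m^{-1/2}\big(p(\omega^{(1)}),\dots,p(\omega^{(m)})\big),\qquad G=m^{-1/2}[g^{(1)}\cdots g^{(m)}]=\pi S^*.$$
Given independent sketches $S_2,\dots,S_q$ and $u=(u_2,\dots,u_q)$ with $u_i\in\mathbb R^m$, define
$$w(u)=\sum_j jA_j[\cdot,G_2u_2,\dots,G_ju_j]\in\mathbb R^D, \tag{2}$$
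$$W(u)=\frac1m\sum_{r=1}^m\sum_j jA_j[g,G_2h_{r2},\dots,G_jh_{rj}]\prod_{i=2}^j\langle h_{ri},u_i\rangle\in\mathcal L. \tag{3}$$
Averaging over the $h_{ri}$ shows that $\pi W(u)=w(u)$. The probes needed to evaluate $W(u)$ at a given $\omega$ do not depend on $u$, so they can be made before $u$ is chosen.

Each stage below uses fresh sketches. A subscript on $w$ or $W$ indicates the stage.

> **Algorithm 1: Sketch-and-Lift**
>
> 1. **First batch.** Draw all sketches. Make the probes in (3), for every stage and every sample point of every sketch. Also make the probes for the estimates $\hat J_t$ of Appendix A.2.
> 2. Set $p_0=\delta g_0$. For $t=0,1,\dots,L$:
>    - Compute $\nu_t=|Sp_t|$ with a fresh sketch. If $\nu_t\ge3$ or $t=L$, set $\tau=t$ and leave the loop.
>    - Choose $u^t\in(\mathbb B^m)^{q-1}$ to maximize $\hat J_t(u)$, an estimate of $M(2p_t+2w_t(u))$.
>    - Set $p_{t+1}=2p_t+2W_t(u^t)$.
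> 3. With fresh sketches $S_2,\dots,S_q$, which define $w_*$, set $u_i^*=S_ip_\tau/\nu_\tau$.
> 4. **Second batch.** Measure every coordinate of $w_t(u^t)$ for $t<\tau$, and of $w_*(u^*)$.
> 5. Return $\Pi\big(\nu_\tau^{-1}\sum_{t<\tau}2^{\tau-t}w_t(u^t)+w_*(u^*)\big)$.

**Proposition 1.** *For a suitable $\delta$, Algorithm 1 returns an $\epsilon$-optimal point for (1) with probability at least $0.9$. It uses $C^q\epsilon^{-4}\log^{10}(1/\epsilon)$ probes in the first batch and $Cq^2D\log(1/\epsilon)$ in the second.*

This leads to our main upper bound.

**Theorem 1.** *Under the setup of Section 2, for every $d$,*
$$n_2(d,\epsilon)\le\Lambda(1/\epsilon)\,(d+\epsilon^{-4}).$$
*The first batch has at most $\Lambda(1/\epsilon)\epsilon^{-4}$ points. All evaluations can be confined to any prescribed nonempty open subset of $\mathcal X$.*

The proofs are in Appendices A.2 and A.3. The key step expresses $M$ as the value of a max–min game built from multilinear forms. Each variable of the game can then be compressed to $m$ dimensions separately.

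**Remark 2.** Theorem 1 concerns the number of evaluations. The algorithm uses high-precision finite differences, and searches nets whose size is exponential in $\mathrm{poly}(1/\epsilon)$, although independent of $d$. We make no claim about its practical performance.

### 3.2 Lower Bound

The following bounds allow randomization and adaptive batch lengths, and $B$ need not be constant.

**Theorem 2.** *There are $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$:*

1. *if $d\ge\epsilon^{-2}$, then $n_1(d,\epsilon)\ge c\,d\epsilon^{-2}$;*
2. *if $d\ge\epsilon^{-2}$, then $n_B(d,\epsilon)\ge c\,(d+\epsilon^{-4}B^{-14})$ for every $B$;*
3. *if $d\ge\epsilon^{-1}$, then $n_B(d,\epsilon)\ge c\,(d+\epsilon^{-3}/\log^3(1/\epsilon))$ for every $B$.*

The proof, in Appendix A.4, hides a rank-one spike in a random quadratic or cubic form. In the quadratic case, we tune the spike so that each batch amplifies the overlap with it by a factor of only $1+O(1/B)$. In the cubic case, we show that the overlap is unlikely ever to cross a fixed small threshold.

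## 4 SLOWLY GROWING NUMBER OF BATCHES

Theorem 1 lets us explore arbitrarily close to the best point found so far. We combine this with a doubly exponential accuracy schedule, like the batch schedule of Li and Scarlett (2022).

**Theorem 3.** *For all $d$ and $T\ge16$, some algorithm with $O(\log\log T)$ batches satisfies*
$$\sup_{f\in\mathcal F}\mathbb E R_T\le\Lambda(T)\,(d+T^{3/4}).$$
*Conversely, fix $1\le a<2$, let $T=\lceil d^a\rceil$, and let $d\to\infty$. Then:*

- *every algorithm with $T^{o(1)}$ batches has $\sup_f\mathbb ER_T\ge(d+T^{3/4})T^{-o(1)}$;*
- *every algorithm has $\sup_f\mathbb ER_T\ge(d+T^{2/3})T^{-o(1)}$.*

The proof is in Appendix A.5. In particular, the unrestricted minimax regret is $d^{1+o(1)}$ for $1\le a\le4/3$, and $O(\log\log T)$ batches attain it.

## 5 CONCLUSION

For the SE kernel with exact evaluations and $d\ge\epsilon^{-2}$, we determined the cost of optimization up to subpolynomial factors, for every subpolynomial number of batches. The whole polynomial gain comes from the second batch. The fully sequential exponent remains between 3 and 4. Our upper bound uses analyticity and the geometry of the ball, so Matérn kernels and box domains also remain open.

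## References

- Arora, S., Karger, D., and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*.
- Bull, A. (2011). Convergence rates of efficient global optimization algorithms. *JMLR*.
- Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.*
- Hvarfner, C., Hellsten, E., and Nardi, L. (2024). Vanilla Bayesian optimization performs great in high dimensions. *ICML*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge.
- Kacham, P. and Woodruff, D. (2023). Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*.
- Kar, P. and Karnick, H. (2012). Random feature maps for dot product kernels. *AISTATS*.
- Krieg, D. (2026). Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642.
- Kunisky, D., Wein, A., and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
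- Kunsch, R. (2018). Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods. *J. Complexity*.
- Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS*.
- Ma, C., Chen, K., and Scarlett, J. (2026). Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627.
- Ma, C. and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- *Optimal observation time and query complexity for spherical tensor PCA.* arXiv:2612.43030.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*
- Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
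- Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*.
- Swartworth, W. and Woodruff, D. (2023). Optimal eigenvalue approximation via sketching. *STOC*.
- Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., and Shiu, D. (2021). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.
- Wang, Z., Hutter, F., Zoghi, M., Matheson, D., and de Freitas, N. (2016). Bayesian optimization in a billion dimensions via random embeddings. *JAIR*.

## A PROOFS OF MAIN RESULTS

### A.1 Auxiliary Results

Besides Gaussian concentration and the Sudakov–Fernique inequality, we use four published facts.

- **(F1)** A polynomial $p$ of degree at most $2q$ in Gaussian variables satisfies $\|p\|_4\le3^q\|p\|_2$ (Janson, 1997, Theorem 5.10).
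- **(F2)** If $G$ has independent $N(0,1/m)$ entries and $m$ columns, then $\mathbb E\sup_{|a|\le1}\big||G^\top Ua|-|Ua|\big|\le C|U|/\sqrt m$ for each matrix $U$ (Vershynin, 2018, Theorem 9.1.1).
- **(F3)** For $m\ge3$, any law $\nu$ on the unit sphere of $\mathbb R^m$ can be coupled with the uniform law so that $\mathbb E|u-u'|^2\le\frac2{m-2}\mathrm{KL}(\nu\,\|\,\mathrm{unif})$ (Otto and Villani, 2000).
- **(F4)** Let $Z$ be a symmetric $m\times m$ matrix with density proportional to $e^{-|Z|^2/2}$. An orthogonal conjugation fixing the first basis vector makes $Z$ tridiagonal, with $N(0,1)$ diagonal entries and $i$-th off-diagonal entry distributed as $\chi_{m-i}/\sqrt2$ (Dumitriu and Edelman, 2002).

By (F1), for all $p,p'\in\mathcal L$,
$$\mathbb E\big(\langle Sp,Sp'\rangle-\langle p,p'\rangle\big)^2\le81^q|p|^2|p'|^2/m. \tag{4}$$
If the $v_i$ are independent and $\mathbb Ev_iv_i^\top\preceq\sigma_i^2I$, then
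$$\mathbb E|A[v_1,\dots,v_j]|^2\le|A|^2\prod_i\sigma_i^2. \tag{5}$$
This also holds when $A$ has further free arguments. Finally, since $\mathbb EGG^\top=I$, composing one argument of a tensor with an independent $G$ preserves its expected squared norm.

**Lemma 3.** *Fix a matrix $U$ and $p\in\mathcal L$, and let $\Gamma z=(U\pi z,\langle p,z\rangle)$. The expected Hausdorff distance between $\Gamma\mathbb B(\mathcal L)$ and $\Gamma S^*\mathbb B^m$ is at most $C9^q(|U|+|p|)/\sqrt m$.*

*Proof.* Comparing support functions, the distance equals $\sup_{|a|\le1}\big||S\Gamma^*a|-|\Gamma^*a|\big|$. Put $\xi=p-\pi p$. Then $\Gamma^*a=x+\sigma\xi$, where $|\sigma|\le1$ and $x=\tilde Ua\in\mathbb R^D$ for a matrix with $|\tilde U|\le|U|+|p|$. Define
$$\Delta_1=\sup_a\big||Sx|-|x|\big|,\qquad \Delta_2=\big||S\xi|-|\xi|\big|,\qquad \Delta_3=\sup_a\frac{|\langle Sx,S\xi\rangle|}{|\xi|},$$
with $\Delta_3=0$ if $\xi=0$.

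Each has expectation within the claimed bound. For $\Delta_1$ use (F2). For $\Delta_2$ use (4) and $\Delta_2\le\big||S\xi|^2-|\xi|^2\big|/|\xi|$. For $\Delta_3$ sum (4) over the columns of $\tilde U$, which are orthogonal to $\xi$.

Let $r=|x+\sigma\xi|\ge|\sigma||\xi|$ and $\Delta=\Delta_1+\Delta_2+\Delta_3$. The number $(|Sx|^2+\sigma^2|S\xi|^2)^{1/2}$ is within $\Delta_1+\Delta_2$ of $r$, and $2|\sigma\langle Sx,S\xi\rangle|\le2r\Delta_3$. Hence
$$r^2-2r\Delta\le|S(x+\sigma\xi)|^2\le(r+\Delta)^2,$$
so the distance is at most $2\Delta$. $\square$

**Lemma 4.** *For a $j$-tensor $A$ on $\mathbb R^m$, $C^jm\delta^{-2}\log(2/\delta)$ non-adaptive probes suffice to estimate $A[u_1,\dots,u_j]$ to within $\delta|A|$ for all $u_i\in\mathbb B^m$ simultaneously, with probability at least $1-\delta$.*

*Proof.* For independent standard Gaussian $h_i$, the variable $A[h_1,\dots,h_j]\prod_i\langle h_i,u_i\rangle$ has the desired mean. Since $\mathbb E\langle h_i,u_i\rangle^2h_ih_i^\top\preceq3I$, (5) bounds its second moment by $3^j|A|^2$. A mean of $\lceil16\cdot3^j\delta^{-2}\rceil$ copies is therefore accurate to $\delta|A|/2$ with probability at least $3/4$.

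The median of $Cmj\log(6j/\delta)$ such means is accurate on the whole $j$-fold product of a $\delta/(2j)$-net, with probability at least $1-\delta$. Extend it by rounding to the net. $\square$

### A.2 Proof of Proposition 1 (Two Batches for Polynomials)

**A max–min formula.** Let all variables range over $\mathbb B(\mathcal L)$. We claim that
$$P(z)=\max_{z_1,\dots,z_q}\ \min_{b_2,\dots,b_q}\Big\{\sum_jA_j[z_1,\dots,z_j]-q^2\max_{i\le j\le q}\big|A_j[z-z_i,b_2,\dots,b_j]\big|\Big\}. \tag{6}$$
Taking all $z_i=z$ gives the value $P(z)$. Conversely, by symmetry, $\sum_jA_j[z_1,\dots,z_j]-P(z)$ telescopes into at most $q^2$ terms of the form $A_j[z_i-z,b_2,\dots,b_j]$. The minimizer can select the largest one, which proves (6).

Fix $|p|\le4$ and write $J(v)=M\big(2p+2\sum_jjA_j[\cdot,v_2,\dots,v_j]\big)$. Using (6) and $-|p'|=\min_{z'}\langle p',-z'\rangle$, we obtain
$$J(v)=\max_{z,z_1,\dots,z_q}\ \min_{z',b_2,\dots,b_q}\Phi. \tag{7}$$
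Here $\Phi$ is the braced expression in (6) plus
$$2\langle p,z-z'\rangle+2\sum_jjA_j[z-z',v_2,\dots,v_j].$$
After expanding differences, $\Phi$ is an $O(q^2)$-Lipschitz function, in the maximum norm, of $O(q^2)$ *terms*. Each term is $\langle p,z\rangle$, $\langle p,z'\rangle$, or some $A_j$ evaluated at $j$ distinct variables.

**Sketching the variables.** We replace the $3q$ variables one at a time. Each is replaced by $S^*y$ with $y\in\mathbb B^m$, using its own independent sketch.

Consider one replacement, and condition on the earlier sketches. Contract every current tensor containing the variable with that variable, and stack the results. This gives a map $\Gamma$ as in Lemma 3, with $\mathbb E|U|^2=O(q^2)$. If two values of the variable have images within $\rho$, then every term differs by at most $\rho$, whatever the other variables are in their unit balls. The replacement therefore changes any nested maximum or minimum by at most $O(q^2)$ times the Hausdorff distance in Lemma 3.

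First replace $v_2,\dots,v_q$ in $\max_vJ(v)$, using the sketches in (2). Lemma 2(a) gives $\max_vJ(v)\ge M(p)$, so
$$\mathbb E\Big(M(p)-\max_uM(2p+2w(u))\Big)_+\le C^q\delta. \tag{8}$$
Next replace the inner variables in (7), and call the result $\tilde J(u)$. Then
$$\mathbb E\sup_u\big|\tilde J(u)-M(2p+2w(u))\big|\le C^q\delta. \tag{9}$$

**The estimate $\hat J_t$.** The terms of $\tilde J_t$ are now tensors on $\mathbb R^m$, together with two sketches of $p_t$. A probe of such a tensor is a probe of some $A_j$. We define $\hat J_t$ by substituting the estimates of Lemma 4 for these tensors.

The sketches of $p_t$ are known from the first batch, since
$$p_t=2^t\delta g_0+\sum_{s<t}2^{t-s}W_s(u^s). \tag{10}$$
Note that $p_t$ depends only on the randomness of earlier stages. Also $|p_t|\ge2^t\delta$, because each $W_s$ is orthogonal to $g_0$.

**Error bounds.** Put $\Delta=C_1^qL\delta$ for a large constant $C_1$, and take $\delta$ small enough that $\Delta\le1/4$. Conditionally on the past, each of the following exceeds $\Delta$ with probability at most $1/(100(L+1))$, by Markov's inequality. Items 2–4 assume $|p_t|\le4$.

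1. $\big|\nu_t/|p_t|-1\big|$, by (4).
2. The deficit in (8).
3. The supremum in (9).
4. $\sup_u|\hat J_t(u)-\tilde J_t(u)|$. Here Lemma 4 fails with total probability $O(q^2\delta)$, and each sketched tensor has expected norm at most 1.
5. $\sup_u|W_t(u)-w_t(u)|$. The $m$ summands in (3) are independent given $g$. So (5) bounds this quantity by $m^{-1/2}\sum_jj3^{j/2}\big|A_j[\cdot,G_2\cdot,\dots,G_j\cdot]\big|$.

The same probability bound holds for $|w_*(u^*)-\nabla P(x')|$, where $x'=\pi p_\tau/\nu_\tau$, provided item 1 is at most $\Delta$ at time $\tau$. Indeed, the vectors $G_iu_i^*$ are independent with mean $x'$. By (4), their covariances are at most $2\cdot81^qm^{-1}I$ and their second moments are at most $4I$. Replace them by $x'$ one at a time and apply (5).

With probability at least $0.94$, none of these errors exceeds $\Delta$. On this event, $|p_t|\le4$ for $t<\tau$, and $|p_\tau|\ge2$. Each stage satisfies $M(p_{t+1})\ge M(p_t)-9\Delta$, so
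$$M(p_\tau)\ge\max P-2\delta-9L\Delta.$$
By (10), the output is $\Pi(x'+w_*(u^*))$. With $x=\pi p_\tau/|p_\tau|$, we have $|x-x'|\le2\Delta$. Since $\nabla P$ is $2^q$-Lipschitz on $2\mathbb B^D$, the output is within $C^q\Delta$ of $\Pi(x+\nabla P(x))$. By Lemma 2(b), it is $C^qL^2\delta$-optimal.

Choosing $\delta=\epsilon/(C_2^q\log^2(1/\epsilon))$ with $C_2$ large makes this error at most $\epsilon/2$.

**Counting probes.** There are $O(qL)$ sketches. Each has $m$ sample points, and each sample point needs $O(qLm)$ probes for (3). Lemma 4 adds $C^qL^2m\delta^{-2}$ probes. The second batch uses at most $qD(L+1)$ probes. These are the stated bounds.

**Inexact probes.** The proof tolerates sufficiently small probe errors, provided each error is a function of its own probe. Independence is then unaffected. The extra error in each estimate and in the output tends to zero in probability with the tolerance, uniformly over (1). $\square$

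### A.3 Proof of Theorem 1 (Upper Bound with Two Batches)

With $F$ as in Lemma 1, define $\bar f(x_0,x)=e^{(x_0^2-1)/2l^2}F(x)$ on $\mathbb R^{d+1}$. On the unit sphere, $\bar f(x_0,x)=f(x)$. For $|x|\le1$, one evaluation of $f$ gives $\bar f(x_0,x)$.

For a power series $\phi$ with symmetric coefficient tensors $\phi_j$, put $N_R(\phi)=\sum_j|\phi_j|R^j$. This quantity is submultiplicative, and $N_R(\phi(y+\cdot))\le N_{R+|y|}(\phi)$. Lemma 1 and Cauchy–Schwarz give $N_R(F)\le e^{R^2/2l^2}$. Therefore
$$N_R(\bar f(y+\cdot))\le e^{(R+1)^2/l^2}\qquad(|y|\le1). \tag{11}$$
Taking $R=\sqrt j$ shows that the $j$-th Taylor tensor at $y$ has norm at most $e^{4j/l^2}j^{-j/2}$ for $j\ge1$.

Let $y=(0,y')$, where $y'$ is an interior point of the prescribed open set. The Taylor polynomial at $y$ of degree $q=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ approximates $\bar f$ to within $\epsilon/8$ on $\mathbb B^{d+1}$. Re-expand it at the origin. By (11), its $N_2$ is at most $e^{16/l^2}$. After dropping the constant term and dividing by a constant, it has the form (1).

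Each probe is a known combination of at most $q$ mixed directional derivatives of $\bar f$ at $y$, of orders at most $q$. Central differences approximate these using at most $2^{q+1}$ evaluations arbitrarily close to $y$. By (11), the error can be made arbitrarily small, uniformly over $\mathcal F$. Note that $C^q\le\Lambda(1/\epsilon)$.

Applying Lemma 4 directly to the $A_j$, and maximizing the estimate over the sphere, gives $n_1\le\Lambda(1/\epsilon)d\epsilon^{-2}$. This proves the theorem when $d\le C_3\epsilon^{-2}$, for any fixed $C_3$.

For larger $d$, Proposition 1 gives a point $z$ that is $\epsilon/2$-optimal for $\bar f$ on $\mathbb B^{d+1}$, with probability at least $0.9$. We move it to the sphere by setting $z'=z+\sqrt{1-|z|^2}\,\theta$. Here $\theta$ is a uniform unit vector in a $d$-dimensional subspace orthogonal to $z$.

Every tensor satisfies $\mathbb E|A[\theta,\dots,\theta]|\le\mathbb E|A[\theta,\cdot,\dots,\cdot]|\le|A|/\sqrt d$. Expanding at $z$ and using (11) gives $\mathbb E|\bar f(z')-\bar f(z)|\le C/\sqrt d$. For large $C_3$, the change is at most $\epsilon/2$ with probability at least $0.9$. The last $d$ coordinates of $z'$ are then $\epsilon$-optimal for $f$. $\square$

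### A.4 Proof of Theorem 2 (Lower Bounds)

Each hard function is $\kappa e^{-|x|^2/2l^2}$ times a homogeneous form with coefficient array $Y=\lambda s+Z$. Here $Z$ is standard Gaussian, and $s$ is an independent random unit vector. By Lemma 1, we can choose $\kappa$ of order $(\mathbb E|Y|^2)^{-1/2}$ so that $f\in\mathcal F$ with probability at least $0.99$. Fixing the algorithm's random seed, we may assume it is deterministic and succeeds with probability at least $0.74$.

The radial factor separates from the form. Thus, when the form's maximum over unit vectors exceeds $C\epsilon/\kappa$, normalizing a successful output gives a point within $C\epsilon/\kappa$ of that maximum.

Every evaluation is a linear measurement of $Y$, and we may orthonormalize the measurements as they are made. Let $V$ be their span and $\mathsf P_V$ the projection onto it. Given $s$, the likelihood ratio of the answers relative to the model $Y=Z$ is
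$$Q_s=\exp\big(\lambda\langle\mathsf P_VY,s\rangle-\tfrac12\lambda^2|\mathsf P_Vs|^2\big). \tag{12}$$
In particular, the mutual information between $s$ and the answers is at most $\frac12\lambda^2\,\mathbb E|\mathsf P_Vs|^2$. We count the normalized output as measurement $n+1$.

**Linear forms.** Take $\langle Z,x\rangle$ with $Z\in\mathbb R^d$. For small $\epsilon_0$, success requires $|\mathsf P_VZ|^2\ge d/4$ with probability at least $0.7$. Since $\mathbb E|\mathsf P_VZ|^2\le n+1$, we get $n\ge cd$ for every $B$.

**Quadratic forms (parts 1 and 2).** Use $x^\top Yx$ on the first $m\le d$ coordinates. Let $Z$ be as in (F4), and let $s=uu^\top$ for a uniform unit vector $u$. Set $\lambda=\alpha\sqrt{m/2}\le m$ with $\alpha>1$, and $\kappa=c/m$. Put $\zeta=(\alpha-1)^2/\alpha$, and assume that $m$ and $\zeta\sqrt m$ exceed a large constant.

Sudakov–Fernique gives $\mathbb E\lambda_{\max}(Z)\le\sqrt{2m}$. For $Y$, take $u$ as the first basis vector, apply (F4), and test with the vector $(\alpha^{1-i})_{i\le m}$. Using $\mathbb E\chi_{m-i}\ge\sqrt m\,(1-(i+1)/m)$ and summing geometric series gives
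$$\mathbb E\lambda_{\max}(Y)\ge\sqrt{m/2}\,(\alpha+\alpha^{-1})-\frac3{\sqrt m\,(1-\alpha^{-2})}.$$
By concentration, $\lambda_{\max}(Y)\ge\max(\lambda_{\max}(Z),0)+\zeta\sqrt m/2$ with probability at least $0.98$.

Suppose $\epsilon\le c_1\zeta/\sqrt m$ for a small $c_1\le1$. With probability at least $0.7$, the normalized output $\hat x$ then satisfies $\lambda\langle\hat x,u\rangle^2\ge\zeta\sqrt m/4$.

Let $V_b$ be the span after $b$ batches, with the output counted as batch $B+1$. Put $\rho_b^2=\mathbb E|\mathsf P_{V_b}s|^2$. We have shown that $\rho_{B+1}\ge\zeta/(4\alpha)$, while $\rho_0=0$.

Apply (F3) to the posterior law of $u$ after $b$ batches. By the information bound following (12), there is a uniform $u'$, independent of the answers to those batches, such that
$$\mathbb E|uu^\top-u'u'^\top|^2\le2\,\mathbb E|u-u'|^2\le\bar\alpha^2\rho_b^2,\qquad \bar\alpha=\alpha\sqrt{m/(m-2)}.$$
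Those answers determine $V_{b+1}$. For symmetric $A$, we have $\mathbb E(u'^\top Au')^2\le(2|A|^2+(\operatorname{tr}A)^2)/m^2$. Summing over an orthonormal basis of $V_{b+1}$ and using the triangle inequality gives
$$\rho_{b+1}\le\bar\alpha\rho_b+\sqrt{2n+2+m}\,/m.$$
Consequently,
$$2n+2+m\ge\frac{m^2\zeta^2}{16\alpha^2(B+1)^2\bar\alpha^{2B}}. \tag{13}$$

For part 1, take $m=d$ and $\alpha=C\epsilon\sqrt d$ with $C$ large. Then $\zeta\ge\alpha/2$, and all the assumptions hold for small $\epsilon_0$. Inequality (13) gives $n\ge cd\epsilon^{-2}$.

For part 2, take $\alpha=1+1/B$ and $m=\lfloor(c_1\zeta/\epsilon)^2\rfloor\le d$. If $m\ge CB^6$ with $C$ large, the assumptions hold and $\bar\alpha^{2B}=O(1)$. Then (13) gives $n\ge cm^2B^{-6}\ge c\epsilon^{-4}B^{-14}$. Otherwise $\epsilon^{-2}\le CB^{10}$, so $\epsilon^{-4}B^{-14}\le Cd$ and the linear bound suffices.

**Cubic forms (part 3).** Use $Y[x^{(1)},x^{(2)},x^{(3)}]$ on three disjoint blocks of $m=\lfloor c/\epsilon\rfloor$ coordinates, normalizing each block of the output separately. Take $\lambda=10\sqrt m$, $\kappa=cm^{-3/2}$, and $s=u_1\otimes u_2\otimes u_3$ with independent uniform unit vectors $u_i$.

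By Sudakov–Fernique and concentration, $Z$ is bounded by $4\sqrt m$ on triples of unit vectors with probability at least $0.99$. A successful output then has value at least $5\sqrt m$, and hence inner product at least $1/10$ with $s$. Writing $V_t$ for the span after $t$ measurements, we obtain
$$\mathbb P\big(|\mathsf P_{V_{n+1}}s|^2\ge1/100\big)\ge0.7. \tag{14}$$

Fix a small constant $\theta<1/100$ and a time $t\le n$. Put $V=V_t$ and $\ell_s=Q_s\mathbf 1\{|\mathsf P_Vs|^2\le\theta\}$. Let $s'$ be an independent copy of $s$, and define
$$R=\langle s,s'\rangle,\qquad R_V=\langle s,\mathsf P_Vs'\rangle,\qquad \mu[X]=\mathbb E_0\mathbb E_{s,s'}[\ell_s\ell_{s'}X].$$
Here $\mathbb E_0$ runs the algorithm on $Y=Z$. For even $j$, $\mathbb ER^j\le(j/m)^{3j/2}$. On the support of $\mu$, $|R_V|\le\theta$.

By (12), $Q_sQ_{s'}e^{-\lambda^2R_V}=Q_{s+s'}$, whose $\mathbb E_0$-mean is 1. So $K=\mu[e^{\lambda^2R_V}]$ is finite, and Cauchy–Schwarz gives, for each $\phi\ge0$,
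$$\mu[\phi(R)]\le\big(K\,\mathbb E\phi(R)^2\big)^{1/2}. \tag{15}$$
Moreover, since projections are contractions,
$$\mu[R_V^j]=\mathbb E_0\big|\mathsf P_V^{\otimes j}\,\mathbb E_s\ell_ss^{\otimes j}\big|^2\le\mathbb E_0\big|\mathbb E_s\ell_ss^{\otimes j}\big|^2=\mu[R^j]. \tag{16}$$

Let $\psi$ be the Taylor series of $\cosh$ truncated at degree $N=\lceil8\lambda^2\theta\rceil$. For $|x|\le\lambda^2\theta$, the omitted tail is at most 1, so $e^x\le4\psi(x)$. By (16) and (15),
$$K\le4\mu[\psi(\lambda^2R_V)]\le4\mu[\psi(\lambda^2R)]\le4\big(K\,\mathbb E\psi(\lambda^2R)^2\big)^{1/2}.$$
For small $\theta$ and large $m$,
$$\mathbb E\psi(\lambda^2R)^2\le\sum_{j\le2N,\ j\text{ even}}\frac{(2\lambda^2)^j}{j!}\,\mathbb ER^j\le1+\sum_{j=2}^{2N}\big(200e\sqrt{j/m}\big)^j\le2.$$
Hence $K\le32$.

The first $t$ answers determine $V_{t+1}$. For any integer $j\ge1$, Markov's inequality, Cauchy–Schwarz and (15) give
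$$\begin{aligned}
\mathbb P\big(|\mathsf P_{V_t}s|^2\le\theta<|\mathsf P_{V_{t+1}}s|^2\big)
&\le\theta^{-j}\,\mathbb E_0\big\langle\mathsf P_{V_{t+1}}^{\otimes j},\ \mathbb E_s\ell_ss^{\otimes2j}\big\rangle\\
&\le\theta^{-j}(n+1)^{j/2}\mu[R^{2j}]^{1/2}\\
&\le3\Big(\frac{64(n+1)j^3}{\theta^2m^3}\Big)^{j/2}.
\end{aligned}$$
Take $j=\lceil4\log m\rceil$. If $n+1\le\theta^2m^3/(64e^2j^3)$, this probability is at most $3m^{-4}$. Summing over $0\le t\le n$ contradicts (14). Thus $n\ge cm^3/\log^3m$, which together with the linear bound proves part 3. $\square$

### A.5 Proof of Theorem 3 (Cumulative Regret)

**Upper bound.** We may assume that $T$ is large. Put $I=\lceil\log_4\log_2T\rceil$ and $\epsilon_i=T^{-(1-4^{-i})/4}$, so that $\epsilon_i^{-4}\epsilon_{i-1}=T^{3/4}$. Start from $\hat x_0=0$.

In epoch $i\le I$, run $\lceil\log_2T\rceil$ independent copies of the algorithm of Theorem 1 in parallel, with accuracy $\epsilon_i$. Confine their evaluations to within $1/T$ of $\hat x_{i-1}$. In a third batch, evaluate their outputs and let $\hat x_i$ be the best. After epoch $I$, play $\hat x_I$. Stop whenever time $T$ is reached. This uses at most $3I+1$ batches.

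With probability at least $1-I/T^2$, every $\hat x_i$ with $i\ge1$ is $\epsilon_i$-optimal. Epoch $i$ then contributes regret at most
$$\Lambda(T)(d+\epsilon_i^{-4})\epsilon_{i-1}+C\log T\le\Lambda(T)(d+T^{3/4}).$$
The last batch contributes at most $T\epsilon_I\le2T^{3/4}$, and the failure event contributes $O(1)$ in expectation. The factor $I$ is absorbed into $\Lambda(T)$.

**Lower bounds.** Suppose $n\le T$ and $n<n_B(d,\epsilon)$. Then every $B$-batch algorithm has $\sup_f\mathbb ER_T\ge n\epsilon/4$. Otherwise, returning a uniformly random one of its first $n$ points would contradict the definition of $n_B$, by Markov's inequality.

Now apply Theorem 2 with the three choices
$$(n,\epsilon)=(\lfloor cd\rfloor,\epsilon_0),\qquad(T,\ cT^{-1/4}B^{-7/2}),\qquad(T,\ cT^{-1/3}/\log T).$$
The second choice is used only when $B=T^{o(1)}$. The dimension conditions hold for large $d$ because $a<2$. $\square$

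## B DISCUSSION ON THE FULLY SEQUENTIAL EXPONENT

This appendix is informal and is not used in the proofs.

Neither of our constructions closes the gap between $\epsilon^{-3}$ and $\epsilon^{-4}$. The quadratic instance has about $\epsilon^{-4}$ coefficients, but the power method solves it cheaply when enough batches are available. The cubic instance resists every adaptive strategy, but it has only about $\epsilon^{-3}$ coefficients.

A natural intermediate candidate is a spiked $r\times m\times m$ tensor, with $r$ a small power of $m$. It has nearly $\epsilon^{-4}$ coefficients, and the matrix power method applies only once the spike's short factor is approximately known. We conjecture that this factor stays hidden until nearly $m^2$ measurements have been made. That would make two batches near-optimal among all algorithms throughout $d\ge\epsilon^{-2}$, but we do not have a proof.
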